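# A Short Proof of Bounkhel's Convergence Theorem for Nonconvex Equilibrium Problems in Smooth Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounkhel's theorem gives subsequential convergence of a proximal scheme for solvable equilibrium problems on ball compact sets in $q$-uniformly smooth Banach spaces, under prox-regularity, monotonicity, continuity, and parameter conditions. We give a short, self-contained proof in which one elementary inequality replaces all the results on uniform convexity and uniform smoothness. The proof is valid in every smooth Banach space.

## 1. Introduction

Let $X$ be a real Banach space with dual $X^*$. We assume that $X$ is smooth. The normalized duality mapping $J$, determined by $\langle J(y),y\rangle=\|y\|^2=\|J(y)\|^2$, is then single valued and is the Gâteaux derivative of $\frac12\|\cdot\|^2$:

$$
\lim_{t\to0}\frac{\|y+th\|^2-\|y\|^2}{2t}=\langle J(y),h\rangle,\qquad y,h\in X. \tag{1}
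$$

Fix a nonempty closed set $C\subset X$, a number $\rho\ge0$, and a bifunction $F:X\times X\to\mathbb R$ with $F(x,x)=0$ on $C$. Bounkhel [1] posed the problems of finding $\bar x\in C$ such that, respectively,

$$
F(\bar x,x)+\rho V(J(\bar x),x)\ge0\quad\forall x\in C, \tag{GEP1}
$$

$$
F(\bar x,x)+\rho V(J(x),\bar x)\ge0\quad\forall x\in C. \tag{GEP2}
$$

Here $V$ is Alber's functional [2]. We also use its symmetrization $W$:

$$
V(p,x)=\|p\|^2-2\langle p,x\rangle+\|x\|^2,\qquad
W(x,y)=\tfrac12\big[V(J(x),y)+V(J(y),x)\big]. \tag{2}
$$

Three properties of $V$ will be enough. For $p\in X^*$ and $x,y\in X$:

- (i) $V(p,x)\ge(\|p\|-\|x\|)^2\ge0$ and $V(J(x),x)=0$;
- (ii) $V(p,x)=V(p,y)+\|x\|^2-\|y\|^2-2\langle p,x-y\rangle$;
- (iii) $2\langle p-J(y),x-y\rangle=V(J(y),x)+V(p,y)-V(p,x)$.

The first two are immediate from (2). The third is the three-point identity of Chen and Teboulle [3]. To obtain it, write (ii) for $J(y)$ and for $p$, and subtract.

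The main theorem of [1], its Theorem 12, says that under assumptions recalled below a proximal scheme has a subsequence converging to a solution of (GEP1). Proofs of such results begin with a classical descent argument (see [3, 4]), which here gives $V(J(x_k),x_{k+1})\to0$. The geometry of the space enters when one passes from this fact to the limit in the scheme. Earlier work handles that step as follows.

1. In Hilbert spaces, the setting of Bounkhel and Al-Senan [5], we have $V(J(x),y)=\|x-y\|^2$, and the step is immediate.

2. The proof in [1], the only proof of the theorem known to us, relies on three quoted results. The dual of a $q$-uniformly smooth space is $q'$-uniformly convex, with $q'=q/(q-1)$. On bounded sets one then has $\|J(x)-J(y)\|^{q'}\le\eta V(J(x),y)$ for some $\eta>0$. Finally, $J$ is continuous.

3. Bregman proximal methods for convex equilibrium problems in Banach spaces use totally convex regularizing functions [6, 7]. Recent finite-dimensional proofs, such as [8, Theorem 2] and [9, Theorem 3.14], show that consecutive iterates have a common subsequential limit and then use continuity of the gradient. They assume strict convexity. In the setting of [1], consecutive iterates need not approach each other (Remark 9).

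Our aim is to carry out this step using only $V\ge0$ and (1). The tool is Lemma 1, a form of Šmulian's classical lemma (see [10, Chapter I]) whose proof is a single inequality. It replaces all three results in item 2, and it needs neither strict convexity nor a second subsequence. We also keep the term $\rho V$ inside the bifunction, which reduces the estimates involving the constants to one line.

The descent argument and the idea of Lemma 1 are not new, and Proposition 3 is essentially [1, Proposition 11], reproved here. The contribution is the shorter route through them. It also yields the second main theorem of [1], its Theorem 15. We do not treat the third scheme of [1].

## 2. Main Results

For $q>1$, the space $X$ is $q$-uniformly smooth if there is $c>0$ such that $\|y+th\|+\|y-th\|-2\le2ct^q$ for all unit vectors $y,h$ and all $t>0$. Division by $t$ shows that the two one-sided derivatives of the convex function $t\mapsto\|y+th\|$ agree at $0$. Such spaces are therefore smooth, so our setting contains that of [1]. Convergence in $X$ always means norm convergence.

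**Lemma 1.** *Let $y_n\to y$ and $h_n\to h$ in a smooth Banach space $X$, and let $p_n\in X^*$ satisfy $V(p_n,y_n)\to0$. Then $\langle p_n,h_n\rangle\to\langle J(y),h\rangle$. In particular, $V(p,y)=0$ implies $p=J(y)$.*

*Proof.* For $t>0$, property (ii) turns $V(p_n,y_n+th_n)\ge0$ into

$$
\langle p_n,h_n\rangle\le\frac{V(p_n,y_n)+\|y_n+th_n\|^2-\|y_n\|^2}{2t}.
$$

Let $n\to\infty$ and then $t\downarrow0$. By (1), $\limsup_n\langle p_n,h_n\rangle\le\langle J(y),h\rangle$. Replacing $h_n$ by $-h_n$ gives the matching bound for the lower limit. For the last assertion, take constant sequences. $\square$

We use the terminology of [1]. A functional $\xi\in X^*$ belongs to the proximal subdifferential $\partial^\pi f(y)$ if $f(y)$ is finite and, for some $c>0$ and all $x$ near $y$,

$$
\langle\xi,x-y\rangle\le f(x)-f(y)+cV(J(y),x). \tag{3}
$$

The proximal normal cone $N^\pi(C;y)$ is the proximal subdifferential at $y$ of the indicator function of $C$. The set $C$ is ball compact if its intersection with every closed ball is compact.

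Given $M>0$ and step sizes $\lambda_k>0$, the first scheme of [1] selects $x_{k+1}\in C$ so that

$$
u_k:=\frac{J(x_k)-J(x_{k+1})}{\lambda_k}\in\partial^\pi F(x_{k+1},\cdot)(x_{k+1})+N^\pi(C;x_{k+1}),\qquad\|u_k\|\le M. \tag{GSP1}
$$

The second selects $x_{k+1}\in C$ so that

$$
v_k:=\frac{J(x_{k+1})-J(x_k)}{\lambda_k}\in\partial^\pi F(x_k,\cdot)(x_k)+N^\pi(C;x_k),\qquad\|v_k\|\le M. \tag{GSP2}
$$

As in [1], the results concern any given sequence that obeys the scheme.

**Definition 2** (see [1]). Let $r,r'\in(0,\infty]$, with $1/\infty=0$. The set $C$ is *$V$-uniformly prox-regular with ratio $r$* if

$$
\langle\zeta,x-y\rangle\le\frac{\|\zeta\|}{2r}V(J(y),x)\qquad\forall x,y\in C,\ \zeta\in N^\pi(C;y). \tag{4}
$$

A lower semicontinuous function $f$, finite on $C$, is *$V$-uniformly prox-regular over $C$ with ratio $r'$* if

$$
\langle\xi,x-y\rangle\le f(x)-f(y)+\frac1{2r'}V(J(y),x)\qquad\forall x,y\in C,\ \xi\in\partial^\pi f(y). \tag{5}
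$$

From now on we write

$$
G(y,x):=F(y,x)+\rho V(J(y),x). \tag{6}
$$

Thus $\bar x\in C$ solves (GEP1) exactly when $G(\bar x,\cdot)\ge0$ on $C$.

**Proposition 3.** *Let $X$ be smooth, let $C$ be $V$-uniformly prox-regular with ratio $r$, and let $y\in C$. Suppose that $F(y,\cdot)$ is $\gamma$-Lipschitz near $y$ and $V$-uniformly prox-regular over $C$ with ratio $r'$, and that $\rho\ge(\gamma+M+1)/(2\min\{r,r'\})$. Then every $u\in\partial^\pi F(y,\cdot)(y)+N^\pi(C;y)$ with $\|u\|\le M$ satisfies*

$$
\langle u,x-y\rangle\le G(y,x)\qquad\forall x\in C.
$$

*Proof.* Write $u=\xi+\zeta$ with $\xi\in\partial^\pi F(y,\cdot)(y)$ and $\zeta\in N^\pi(C;y)$. For $h\in X$ and small $t>0$, (3) gives $t\langle\xi,h\rangle\le\gamma t\|h\|+cV(J(y),y+th)$. The last term is $o(t)$ by (ii) and (1). Hence $\|\xi\|\le\gamma$ and $\|\zeta\|\le\gamma+M$. Adding (4) and (5), and using $F(y,y)=0$, we get

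$$
\langle u,x-y\rangle\le F(y,x)+\Big(\frac{\gamma+M}{2r}+\frac1{2r'}\Big)V(J(y),x)\le G(y,x).\qquad\square
$$

The next theorem contains [1, Theorem 12], where $X$ is $q$-uniformly smooth and $\rho\le\sigma/3$. The assumptions are listed in the same order as there.

**Theorem 4.** *Let $X$ be a smooth Banach space and let $\{x_k\}$ satisfy (GSP1). Assume the following.*

- *(A1) $C$ is $V$-uniformly prox-regular with ratio $r\in(0,\infty]$.*
- *(A2) $C$ is ball compact.*
- *(A3) (GEP1) has a solution.*
- *(A4) For some $\sigma\ge0$, $F(x,y)+F(y,x)\le-\sigma W(x,y)$ for all $x,y\in C$.*
- *(A5) $F(\cdot,x)$ is upper semicontinuous on $C$ for every $x\in C$.*
- *(A6) Each $F(x_{k+1},\cdot)$ is $\gamma$-Lipschitz near $x_{k+1}$ and $V$-uniformly prox-regular over $C$ with ratio $r'\in(0,\infty]$.*
- *(A7) $\lambda_k\ge\lambda>0$ for all $k$.*
- *(A8) $(\gamma+M+1)/(2\min\{r,r'\})\le\rho\le\sigma/2$.*

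*Then $\{x_k\}$ has a convergent subsequence, and the limit of every convergent subsequence solves (GEP1).*

*Proof.* By Proposition 3,

$$
\lambda_k^{-1}\langle J(x_k)-J(x_{k+1}),x-x_{k+1}\rangle\le G(x_{k+1},x)\qquad\forall x\in C. \tag{7}
$$

Let $\bar x$ solve (GEP1). For every $y\in C$, (A4) and (A8) give

$$
G(y,\bar x)\le G(y,\bar x)+G(\bar x,y)\le(2\rho-\sigma)W(y,\bar x)\le0.
$$

Taking $x=\bar x$ in (7) and using (iii), we obtain

$$
V(J(x_{k+1}),\bar x)+V(J(x_k),x_{k+1})\le V(J(x_k),\bar x). \tag{8}
$$

So the nonnegative sequence $V(J(x_k),\bar x)$ is nonincreasing, and $V(J(x_k),x_{k+1})\to0$. By (i), $\{x_k\}$ is bounded, and by (A2) it has a convergent subsequence.

Let $y_n:=x_{k_n+1}\to\tilde x\in C$ be any convergent subsequence, and fix $x\in C$. Lemma 1, with $h_n=x-y_n$, applies both to $p_n=J(x_{k_n})$ and to $p_n=J(y_n)$. In both cases $\langle p_n,x-y_n\rangle\to\langle J(\tilde x),x-\tilde x\rangle$. Hence, by (A7), the left side of (7) tends to $0$ along $k=k_n$. Also, by (ii),

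$$
V(J(y_n),x)=\|x\|^2-\|y_n\|^2-2\langle J(y_n),x-y_n\rangle\longrightarrow V(J(\tilde x),x). \tag{9}
$$

Now (7), (9), and (A5) give $0\le\limsup_nG(y_n,x)\le G(\tilde x,x)$. Thus $\tilde x$ solves (GEP1). $\square$

*Remark 5.* Three comments relate Theorem 4 to the text of [1].

(a) The constant $\gamma$ appears in [1, Theorem 12] without a definition. It is the Lipschitz constant of [1, Proposition 11], on which that theorem rests. We have made it explicit in (A6).

(b) We take $F$ on $X\times X$, as in the introduction of [1]. One may instead take $F$ on $C\times C$ and extend $F(y,\cdot)$ by $+\infty$. Adding the inequalities (3) for $\xi$ and $\zeta$ then shows that $u\in\partial^\pi F(y,\cdot)(y)$, and Proposition 3 follows from (5) alone. So Theorem 4 also holds under this reading, for any $\gamma\ge0$ and with no Lipschitz condition.

(c) To reach its inequalities (54) and (58), the proof in [1] uses $\rho\ge(\gamma+M+1)/\min\{r,r'\}$, which is twice the lower bound assumed there. Working with $G$ avoids this loss, so the whole stated range of $\rho$ is covered.

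The convex version [1, Theorem 13] is a case of the following statement.

**Corollary 6.** *Let $X$ be smooth and let $F:C\times C\to\mathbb R$. Assume (A2)–(A5) and (A7) with $\rho=\sigma=0$. Suppose that $x_{k+1}\in C$ and*

$$
F(x_{k+1},x)+\lambda_k^{-1}\langle J(x_{k+1})-J(x_k),x-x_{k+1}\rangle\ge0\qquad\forall x\in C,\ \forall k. \tag{10}
$$

*Then a subsequence of $\{x_k\}$ converges to some $\tilde x\in C$ with $F(\tilde x,\cdot)\ge0$ on $C$.*

*Proof.* Inequality (10) is (7) with $\rho=0$. In the proof of Theorem 4, (A1), (A6), and the lower bound in (A8) served only to establish (7). $\square$

**Corollary 7.** *Under the assumptions of Theorem 4, if $X$ is also strictly convex, then the whole sequence $\{x_k\}$ converges to a solution of (GEP1).*

*Proof.* Let $\tilde x$ be a cluster point. It is a solution, so by (8) the sequence $V(J(x_k),\tilde x)$ has a limit. By (9), this limit equals $V(J(z),\tilde x)$ for every cluster point $z$, and the choice $z=\tilde x$ shows that it is $0$. Lemma 1 gives $J(z)=J(\tilde x)$. It follows that $\|z\|=\|\tilde x\|=\|(z+\tilde x)/2\|$, so $z=\tilde x$ by strict convexity. A relatively compact sequence with only one cluster point converges. $\square$

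We turn to (GSP2). The next result contains [1, Theorem 15], which requires $\sigma_2>2\rho+1/\lambda$ and one further inequality between the constants. The proof shows that the monotonicity condition of that theorem is very restrictive.

**Theorem 8.** *Let $X$ be smooth and let $\{x_k\}$ satisfy (GSP2). Assume (A1), (A2), (A5), (A6), and the lower bound in (A8). Suppose that (GEP1) or (GEP2) has a solution and that, for some $\sigma_1\ge0$ and $\sigma_2>2\rho$,*

$$
F(x,y)+F(y,z)\le-\sigma_1W(x,y)-\sigma_2W(y,z)\qquad\forall x,y,z\in C. \tag{11}
$$

*Then $J$ is constant on $C$, and a subsequence of $\{x_k\}$ converges to a solution of (GEP2).*

*Proof.* Let $\bar x$ solve either problem, and let $z\in C$. Taking $x=y=\bar x$ in (11), we find

$$
0\le F(\bar x,z)+2\rho W(\bar x,z)\le(2\rho-\sigma_2)W(\bar x,z).
$$

Hence $W(\bar x,z)=0$, and Lemma 1 gives $J(z)=J(\bar x)$. It follows that $V(J(x),y)=0$ for all $x,y\in C$. Moreover, $C$ is bounded, hence compact by (A2).

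For $k\ge1$ we now have $v_k=0$, so Proposition 3 gives $F(x_k,\cdot)\ge0$ on $C$. By compactness a subsequence converges to some $\tilde x\in C$, and (A5) gives $F(\tilde x,\cdot)\ge0$ on $C$. Thus $\tilde x$ solves (GEP2). $\square$

*Remark 9.* Two examples show the role of the geometric assumptions.

(a) Strict convexity cannot be dropped from Corollary 7. Suppose that the unit sphere of a smooth space contains a nontrivial closed segment $C$. This happens in the $2$-uniformly smooth plane whose unit ball is the sum of a disc and a segment, both centered at $0$. Then $J$ is constant on $C$. With $F=0$, $\rho=\sigma=0$, $r=r'=\infty$, and $\lambda_k=1$, every sequence in $C$ satisfies the assumptions of Theorem 4. This includes the sequence that alternates between the endpoints.

(b) Corollary 6 fails without smoothness if $J(x_k)$ is replaced by a selection $p_k$ of the multivalued duality mapping. Let $C$ be the unit ball of $(\mathbb R^2,\|\cdot\|_\infty)$, let $R(a,b)=(-b,a)$, and let $F(x,y)=\langle R^{-1}x,y\rangle$. Then $F(x,y)+F(y,x)=0$, and $0$ is the only solution. Put $x_k=R^k(1,1)$ and $p_k=R^k(0,1)$. We have $\langle p_k,x_k\rangle=\|p_k\|_1=\|x_k\|_\infty=1$ and $p_k-p_{k+1}=R^{-1}x_{k+1}$. So (10) holds with equality for $\lambda_k=1$, while $x_k$ cycles through the four vertices of $C$.

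## References

[1] M. Bounkhel, "Iterative methods for nonconvex equilibrium problems in uniformly convex and uniformly smooth Banach spaces," *Journal of Function Spaces*, vol. 2015, 2015.

[2] Y. I. Alber, "Metric and generalized projection operators in Banach spaces: properties and applications," in *Theory and Applications of Nonlinear Operators of Accretive and Monotone Type*, A. G. Kartsatos, Ed., pp. 15–50, Marcel Dekker, New York, 1996.

[3] G. Chen and M. Teboulle, "Convergence analysis of a proximal-like minimization algorithm using Bregman functions," *SIAM Journal on Optimization*, vol. 3, no. 3, pp. 538–543, 1993.

[4] J. Eckstein, "Nonlinear proximal point algorithms using Bregman functions, with applications to convex programming," *Mathematics of Operations Research*, vol. 18, no. 1, pp. 202–226, 1993.

[5] M. Bounkhel and B. R. Al-Senan, "An iterative method for nonconvex equilibrium problems," *Journal of Inequalities in Pure and Applied Mathematics*, vol. 7, no. 2, article 75, 2006.

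[6] A. N. Iusem and M. Nasri, "Inexact proximal point methods for equilibrium problems in Banach spaces," *Numerical Functional Analysis and Optimization*, vol. 28, pp. 1279–1308, 2007.

[7] R. Burachik and G. Kassay, "On a generalized proximal point method for solving equilibrium problems in Banach spaces," *Nonlinear Analysis*, vol. 75, pp. 6456–6464, 2012.

[8] S. Sharma and S. Reich, "A Bregman regularized proximal point method for solving equilibrium problems on Hadamard manifolds," arXiv:2601.13959, 2026.

[9] E. Laude, "All roads lead to Rome: path-following augmented Lagrangian methods via Bregman proximal regularization," arXiv:2602.15710, 2026.

[10] R. Deville, G. Godefroy, and V. Zizler, *Smoothness and Renormings in Banach Spaces*, Longman Scientific & Technical, Harlow, UK, 1993.
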